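# One-Point Feedback for Personalized Federated Learning: Minimax Rates on Every Network, up to $\sqrt n$ and Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Laplacian-penalized federated learning on an arbitrary known weighted graph. Each device has a convex $G$-Lipschitz loss on $\mathbb R^n$ and sees only its values, with noise of variance at most $\sigma^2$. We bound the minimax error from above and below by one explicit formula. The graph enters only through the number of devices that carry half of each personalized PageRank vector. On a Euclidean ball of diameter $D$, and for $\sigma\ge GD/\sqrt n$, the bounds agree up to $\sqrt n$ and logarithms for every graph, every penalty and every expected budget of at least one call per device. The losses need not be similar. Our method uses messages of unrestricted length, and its number of communication rounds is within a factor $\tilde O(n^{3/2})$ of that of gradient sliding.

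## 1. Introduction

**Composite form of federated learning.** Consider $M$ devices joined by a weighted graph with Laplacian $W$. Device $m$ has a loss $f_m$ and a model $x_m$ in a set $\mathcal X\subset\mathbb R^n$ of diameter $D$. With $X=[x_1,\dots,x_M]^T$, the devices solve

$$\min_{X\in\mathcal X^M}\ \Psi(X):=\frac1M\sum_{m=1}^M f_m(x_m)+\underbrace{\frac{\lambda}{2M}\|\sqrt W X\|_F^2}_{g(X)}.\tag{1}$$

The complete graph with weights $1/M$ gives the centralized penalty $\frac\lambda{2M}\sum_m\|x_m-\bar x\|^2$. As $\lambda$ grows, problem (1) moves from independent local training to consensus.

**Gradient-free methods.** Under one-point feedback, each oracle call returns one value of $f_m$ with fresh noise. Beznosikov, Stepanov, Voronov and Gasnikov [1] studied (1) in this model for non-smooth convex losses. Their sliding method reaches accuracy $\varepsilon$ in $O(\sqrt{\lambda\lambda_{\max}(W)D^2/\varepsilon})$ communication rounds. However, the leading term in its number of local calls is $Mn^2G^2\sigma^2D^2/\varepsilon^4$. This term grows with the number of devices, and it depends on neither $\lambda$ nor $W$.

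Devices join a federation to save measurements, so this bound leaves the basic question open. *How many noisy values does a device need, given the network and the penalty, and can this number be reached with little communication?*

### 1.1 Our contribution

Row $m$ of $(I+tW)^{-1}$ is a probability vector, the personalized PageRank of device $m$ at time $t$. Let $V_m(t)$ be the smallest number of devices that carry half of its mass. For a budget of $T$ calls per device, put

$$\rho_\lambda(s):=\frac1M\sum_{m=1}^M\min\left\{GD,\ \inf_{t\ge0}\left[\frac{G^2t}{\lambda}+\frac{s}{\sqrt{T\,V_m(t)}}\right]\right\}.\tag{2}$$

Informally, device $m$ can use the measurements of $V_m(t)$ devices at the price $G^2t/\lambda$. We prove the following for convex $G$-Lipschitz losses.

- **Upper bound (Theorem 4).** With $N$ rounds, where $N$ is at least logarithmic, the expected error is
$$\tilde O\left(\rho_\lambda(n^{3/2}\sigma+nGD)+n^3\lambda\lambda_{\max}(W)D^2/N^2\right).$$
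- **Lower bound (Theorem 5).** On a Euclidean ball, every method has worst-case error $\tilde\Omega(\rho_\lambda(n\sigma))$, even with unlimited communication. This holds for each graph separately.
- **Choice of $\lambda$ (Corollary 8).** Suppose the local minimizers vary slowly along the graph. On a ball with $\sigma\ge GD/\sqrt n$, solving (1) with a suitable $\lambda$ is a minimax way to minimize the local losses, up to $\sqrt n$ and logarithms.

| | rounds | calls per device | messages |
|---|---|---|---|
| [1] | $\sqrt{\frac{\lambda\lambda_{\max}D^2}{\varepsilon}}$ | $\sqrt{\frac{\lambda\lambda_{\max}D^2}{\varepsilon}}+\frac{MnG^2D^2}{\varepsilon^2}+\frac{Mn^2G^2\sigma^2D^2}{\varepsilon^4}$ | vectors in $\mathbb R^n$ |
| Theorem 4 | $1+n^{3/2}\sqrt{\frac{\lambda\lambda_{\max}D^2}{\varepsilon}}$ | $1+\frac{n^3\sigma^2+n^2G^2D^2}{V\varepsilon^2}$ | unrestricted |

*Table 1. Cost of an $\varepsilon$-solution of (1), without logarithms. Here $V=\min_mV_m(t)\ge1$ for any $t\le\lambda\varepsilon/(G^2\,\mathrm{polylog})$.*

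The results have three limits. We do not close the factor $\sqrt n$, and the gap is wider for $\sigma<GD/\sqrt n$. We count rounds and expected oracle calls, not bits or arithmetic. Finally, the losses are defined on all of $\mathbb R^n$ and may be queried outside $\mathcal X$, which is one of the two conventions in [1].

### 1.2 Comparison with known results

**Sliding.** Lan [2] separated the oracle costs of the two terms of a composite problem. The papers [3] and [1] carried this over to two-point and one-point feedback. Our outer loop is different, because information from different parts of the graph arrives with different delays. It uses the wave variables of Anderson and Spong [4], which Hatanaka et al. [5] applied to distributed optimization.

**Gradient-free methods.** For a single device, $n^2/\varepsilon^2$ calls are necessary [6]. At high accuracy the exponent of $n$ is now known to lie between $5/2$ [7] and $2+1/\sqrt2$ [8]. So neither of our bounds has the best exponent of $n$ when $M=1$. On the other hand, applying [8] to (1) as one problem of dimension $nM$ costs a superquadratic power of $M$.

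Our inner procedure is a variant of the Gaussian online Newton method [9, 10, 11]. Inequality (8) below is a version of the regret switching lemma of [11]. Paying for restarts with negative regret goes back to [12, 13], and the dyadic copies come from [14]. We prove the variant in full, since we need batches, known linear terms of arbitrary size, and noise with only two moments.

**Distributed setup.** Optimal methods for (1) with smooth losses and gradient oracles are given in [15, 16]. The closest statistical result is that of Wang et al. [17]. They observe whole sample losses and prove an upper bound in terms of the trace of a resolvent of $W$. Spectral quantities also govern linear bandits and least squares on graphs [18, 19, 20]. The trace does not describe our problem. In the centralized case, $M/\operatorname{tr}(I+tW)^{-1}\le1+t$, whereas $V_m(t)$ rises from $1$ to at least $M/3$ between $t=1$ and $t=3$.

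We know of no earlier graph-by-graph characterization for convex losses with one-point feedback. Our graph arguments borrow PageRank level sets from [21], disjointly supported test functions from [22], and exponential clocks from [23].

## 2. Preliminaries

Vector norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. The edges $\{m,l\}$ have weights $w_{ml}>0$, and $\operatorname{dist}$ is the hop distance. For $h=[h_1,\dots,h_M]^T$ we write

$$\mathcal E(h):=\|\sqrt Wh\|_F^2=\sum_{\{m,l\}}w_{ml}\|h_m-h_l\|^2 .$$

We put $\lambda_{\max}=\lambda_{\max}(W)$, $J=\lfloor\log_2M\rfloor+1$ and $L=\lceil\log_2(2nMT)\rceil$, so that $J\le L$. A solution of (1) is $X^*$, and $\Psi^*=\Psi(X^*)$.

**Definition (PageRank volume).** For $t\ge0$ let $P_t=(I+tW)^{-1}$ and

$$V_m(t):=\min\Big\{|\mathcal S|:\ \sum_{l\in\mathcal S}P_t(m,l)\ge\tfrac12\Big\}.$$

**Definition (budget and rounds).** A method has budget $T\ge1$ if, on every instance, each device makes at most $T$ calls in expectation. In one round, each device may send one message of any length to each neighbour. The devices know $W$, $\lambda$, $\mathcal X$, $G$ and $\sigma$, and they share a random seed.

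## 3. Main part

Throughout, $\lambda>0$, the set $\mathcal X$ is convex and compact with diameter $D>0$, and each $f_m:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz. A call at $x$ returns $f_m(x)+\xi$. The noise $\xi$ is independent of $x$ and of the past, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2$.

### 3.1 From devices to groups

Two opposite properties of the PageRank volume drive the results. The first says that devices with large volume can be pooled into large groups on which slowly varying functions are almost constant.

**Lemma 1 (pooling).** *For any $t_1,\dots,t_M\ge0$ there is a random partition of the devices into groups $\mathcal C$, each with an anchor device in the same connected component, with the following properties. Let $c(m)$ be the anchor of the group of $m$. For every fixed $h$ with rows in a Euclidean space, and every $\kappa>0$,*

$$\mathbb E\sum_m\|h_m-h_{c(m)}\|\le40\sqrt{J\,\mathcal E(h)\textstyle\sum_mt_m},\tag{3}$$

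$$\mathbb E\sum_{\mathcal C}\min\{|\mathcal C|,\kappa\sqrt{|\mathcal C|}\}\le16J\sum_m\min\Big\{1,\frac\kappa{\sqrt{V_m(t_m)}}\Big\}.\tag{4}$$

An anchor need not belong to its group. The second property says that many devices with small volume give many small sets that can be moved independently at low cost.

**Lemma 2 (splitting).** *Let $t>0$, and let $\mathcal S$ be a non-empty set of devices with $V_m(t)\le V$. Then there are disjoint sets $\mathcal I_i$ of size at most $4V$, with total size $U\ge|\mathcal S|/(384J)$. There are also $[0,1]$-valued functions $\chi_i$ on the devices, with disjoint supports and $\chi_i=1$ on $\mathcal I_i$, such that*

$$\mathcal E\Big(\sum_i\chi_i\omega_i^T\Big)\le\frac{3072\,J\,r^2U}{t}\qquad\text{whenever all }\|\omega_i\|\le r .$$

We do not force the members of a group to share a model, since $X^*$ may vary a lot inside a group. They share a *correction* to their current models. The ideal correction $h=X^*-X$ satisfies $g(h)\le\Psi(X)-\Psi^*$, so (3) makes it almost constant on groups when $X$ is nearly optimal. This is why no similarity between the losses is needed.

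### 3.2 Algorithm and convergence analysis

The method works in stages. In a stage that starts from $X$, group $\mathcal C$ works with

$$\varphi(u)=\frac1{|\mathcal C|}\sum_{m\in\mathcal C}f_m(x_m+u),\qquad u\in\mathbb B:=\{u:\|u\|\le D\}.$$

Two calls at one uniformly random member give a difference $o(u,u')$ with

$$\mathbb E\,o(u,u')=\varphi(u)-\varphi(u'),\qquad \mathbb E\,o(u,u')^2\le2\sigma^2+G^2\|u-u'\|^2\tag{5}$$

for any $u,u'\in\mathbb R^n$. Put $\bar\sigma=\sigma+GD/\sqrt n$ and $\bar s=n^{3/2}\bar\sigma=n^{3/2}\sigma+nGD$.

Each stage splits the objective into *elements*. An element has its own variables and a convex function $\Phi$.

| element | kept by | variables | function $\Phi$ |
|---|---|---|---|
| device $m$ | $m$ | $y_m\in\mathcal X-x_m$, $y_m'\in\mathbb R^n$ | $\lambda\langle(WX)_m,y_m\rangle+G\lVert y_m-y'_m\rVert$ |
| edge $e=\{m,l\}$ | an endpoint | $y_{e,m},y_{e,l}\in\mathbb R^n$ | $\frac{\lambda w_e}2\lVert y_{e,m}-y_{e,l}\rVert^2$ |
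| group $\mathcal C$ | its anchor | $u_{\mathcal C}\in\mathbb B$ | $\sum_{m\in\mathcal C}f_m(x_m+u_{\mathcal C})$ |

Variables that should agree are joined by a *line* with a weight $\beta$ and a delay $\tau$. A vector emitted at one end, called a wave, is used at the other end exactly time $\tau$ later. Before time $\tau$, the incoming waves are zero.

> **Algorithm 1 (pooled one-point method).**
>
> Start with all $x_m$ equal to one point of $\mathcal X$. Choose $t_m$ so that $G^2t_m/\lambda+\min\{GD,\bar s/\sqrt{TV_m(t_m)}\}$ is at most twice the $m$-th minimum in (2) with $s=\bar s$. Let $N_0$ be the largest power of two not exceeding $N/(2L)$. Repeat the following stage $L$ times.
>
> 1. Draw fresh groups from Lemma 1. Split each group according to whether the distance to its anchor lies in $\{0\},[1,2),[2,4),\dots$. For each resulting group, let $d_{\mathcal C}$ be the largest such distance and $Q_{\mathcal C}=T|\mathcal C|/(4L^2)$.
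> 2. Call $\mathcal C$ *active* if $Q_{\mathcal C}\ge(\bar s/GD)^2$ and $N_0\ge2d_{\mathcal C}$. In this case let $S_{\mathcal C}$ be the largest power of two not exceeding $\min\{Q_{\mathcal C},N_0/(2d_{\mathcal C})\}$, and let $K_{\mathcal C}=\lfloor Q_{\mathcal C}/S_{\mathcal C}\rfloor$. Otherwise put $S_{\mathcal C}=1$ and keep $u_{\mathcal C}=0$.
> 3. Join $y_m$ to each $y_{e,m}$ with $(\beta,\tau)=(64\lambda w_e/N_0,\ 1/N_0)$. For $m\in\mathcal C$, join $y'_m$ to $u_{\mathcal C}$ with $(\beta,\tau)=(G/D,\ 2/S_{\mathcal C})$.
> 4. Divide the time interval $[0,1)$ into $\max\{N_0,\max_{\mathcal C}S_{\mathcal C}\}$ equal ticks. Write $y$ for the variable at an end of a line and $b$ for the incoming wave.
>    - At each tick, every device and edge element minimizes $\Phi+\sum_{\text{its ends}}\frac\beta2\|y-b\|^2$.
>    - An active group keeps $u_{\mathcal C}=u_k$ during the block $[(k-1)/S_{\mathcal C},k/S_{\mathcal C})$. Here $u_k$ is the $k$-th output of `NS`$(\varphi,S_{\mathcal C},K_{\mathcal C},G/D)$. Its input $b_k$ is the mean of all waves due at the group in that block.
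>    - At each tick, every end emits $2y-b$.
> 5. Replace $x_m$ by $x_m+\bar y_m$, where a bar denotes the average over ticks.

> **Procedure** `NS`$(\varphi,S,K,\beta)$ **(Newton sliding).**
>
> Put
> $$R=300nL^3,\quad \eta=\min\Big\{\frac{\sqrt n}{4GD},\frac{\sqrt{nK/S}}{\bar\sigma}\Big\},\quad\gamma=\frac\eta{LR},\quad a_0=\frac{\sqrt{8L}\,D}R.$$
> Keep copies $j=0,\dots,\log_2S$, each with a centre $v$ and a matrix $A$. Let $q_0$ be any probability vector on the copies. For $k=1,\dots,S$:
>
> 1. Reset copy $j$ to $(v,A)=(0,a_0I)$ if $2^j$ divides $k-1$ or if $\|A\|_F>D/\sqrt n$.
> 2. For each copy draw $K$ independent vectors $Y\sim\mathcal N(0,I)$. Let $\hat F$, $\hat a$ and $\hat H$ be the averages of
> $$o(v+AY,0),\qquad o(v+AY,v)\,Y,\qquad o(v+AY,v)\,(YY^T-I).$$
> Put $Z=I+\gamma\hat H+\gamma^2\hat H^2$.
> 3. For $p\in\mathbb R^n$, let $\mu_j(p)$ and $v_j^+(p)$ be the minimum and the minimizer, for copy $j$, of
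> $$\hat F+\langle\hat a,y\rangle+\langle p,u\rangle+\frac{y^TZy}{2\eta}\quad\text{over }u\in\mathbb B,\qquad y=A^{-1}(u-v).$$
> Let $q(p)$ minimize $\langle q,\mu(p)\rangle+\|q-q_{k-1}\|^2/(2\eta)$ over probability vectors. Put $u(p)=\sum_jq_j(p)v_j^+(p)$.
> 4. Receive $b_k$, solve $p_k=\beta(u(p_k)-b_k)$, and output $u_k=u(p_k)$.
> 5. Set $q_k=q(p_k)$. In each copy replace $(v,A)$ by $(v^+,A^+)=(v^+(p_k),AZ^{-1/2})$.

The equation in step 4 has a unique solution. Indeed, the minimum value $\Theta(p)$ of the problem defining $q(p)$ is concave in $p$, and Danskin's theorem gives $\nabla\Theta(p)=u(p)$. So $p_k$ is the maximizer of $\Theta(p)-\langle b_k,p\rangle-\|p\|^2/(2\beta)$.

**Lemma 3.** *Let $\varphi$ be convex and $G$-Lipschitz on $\mathbb R^n$, with an oracle satisfying (5). Let $S\le MT$ be a power of two and $K\ge1$. Suppose the inputs $b_k$ are bounded, and the randomness of step $k$ is independent of all inputs and randomness of earlier steps. Then for every fixed $u\in\mathbb B$,*

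$$\frac1S\,\mathbb E\sum_{k=1}^S\big[\varphi(u_k)-\varphi(u)+\beta\langle u_k-b_k,u_k-u\rangle\big]\le CL^6\Big(\frac{n^{3/2}GD}S+\frac{\bar s}{\sqrt{SK}}\Big).$$

The bound does not depend on the size of the inputs. Its first term decays as $1/S$, so few batches suffice.

**Theorem 4.** *For every graph, $\lambda>0$, $T\ge1$ and $N\ge2L$, Algorithm 1 has budget $T$ and uses at most $N$ rounds. Its output $\hat X$ satisfies*

$$\mathbb E\Psi(\hat X)-\Psi^*\le CL^9\left[\rho_\lambda(n^{3/2}\sigma+nGD)+\frac{n^3\lambda\lambda_{\max}D^2}{N^2}\right].$$

Using one common $t$ in (2) gives the second row of Table 1.

### 3.3 Lower bounds

**Theorem 5.** *Let $\mathcal X$ be a Euclidean ball and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Fix any graph, $\lambda>0$ and $T\ge1$. For every method with budget $T$, even with unlimited communication, there are convex $G$-Lipschitz losses on which*

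$$\mathbb E\Psi(\hat X)-\Psi^*\ge\frac{\rho_\lambda(n\sigma)}{CJ^3}.$$

Let $\varepsilon^*(T)$ be the smallest worst-case expected error of a method with budget $T$. Since $\rho_\lambda(\alpha s)\le\alpha\rho_\lambda(s)$ for $\alpha\ge1$, the two theorems give our main conclusion.

**Corollary 6.** *If $\mathcal X$ is a Euclidean ball and $\sigma\ge GD/\sqrt n$, then for every graph, $\lambda>0$ and $T\ge1$,*

$$\frac{\rho_\lambda(n\sigma)}{CJ^3}\ \le\ \varepsilon^*(T)\ \le\ CL^9\sqrt n\,\rho_\lambda(n\sigma).$$

A term of order $\lambda D^2/N^2$ cannot be avoided in general, even with long messages. We do not claim that the number of rounds is optimal on each graph.

**Proposition 7.** *Let $\mathcal X$ be a Euclidean ball and $N\ge1$. On the chain with $2N+2$ devices and unit weights, every $N$-round method has worst-case expected error at least $C^{-1}\min\{GD,\lambda D^2/N^2\}$, whatever its budget.*

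### 3.4 Applications to federated learning

Formula (2) is easy to evaluate on standard networks (Appendix H).

| network | $V_m(t)$ | order of $\rho_\lambda(s)$ |
|---|---|---|
| centralized | $1$ for $t\le1$; at least $M/3$ for $t\ge3$ | $\min\left\{GD,\ \frac s{\sqrt T},\ \frac{G^2}\lambda+\frac s{\sqrt{MT}}\right\}$ |
| $d$-dimensional grid or torus | $\asymp\min\{M,(1+t)^{d/2}\}$ | $\min\left\{GD,\ \frac s{\sqrt T},\ \big(\frac{G^2}\lambda\big)^{\frac d{d+4}}\big(\frac{s^2}T\big)^{\frac2{d+4}}+\frac s{\sqrt{MT}}\right\}$ |

*Table 2. Grids have equal sides and unit weights, and the constants depend on $d$. The chain and the cycle are the case $d=1$.*

Consider fixed $n$ in the setting of Corollary 6, and ignore logarithms. In the centralized problem the benefit of collaboration has a threshold. For $\lambda\ll G^2/\varepsilon$, a device needs $\sigma^2/\varepsilon^2$ calls, as if it were alone. For $\lambda\gg G^2/\varepsilon$, it needs $M$ times fewer, down to the floor $T=1$. On a chain the saving grows gradually and equals $\min\{M,1+\sqrt{\lambda\varepsilon}/G\}$.

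We finish with the choice of $\lambda$, a question raised in [1]. Suppose the real goal is a small *local excess loss*

$$\frac1M\sum_m\Big[f_m(\hat x_m)-\min_{\mathcal X}f_m\Big].$$

Call an instance *$\Delta$-similar* if some matrix $X^\circ$ of local minimizers satisfies $\mathcal E(X^\circ)\le M\Delta^2$. Put $\psi(s)=\inf_{\lambda>0}[\lambda\Delta^2+\rho_\lambda(s)]$.

**Corollary 8.** *In the setting of Corollary 6, let $\Delta>0$ be known. The minimax expected local excess loss over $\Delta$-similar instances lies between $\psi(n\sigma)/(CJ^3)$ and $CL^9\sqrt n\,\psi(n\sigma)$. The upper bound is attained by Algorithm 1 with enough rounds and any $\lambda$ that attains $\psi(n\sigma)$ within a factor of two.*

## References

1. A. Beznosikov, I. Stepanov, A. Voronov, A. Gasnikov. One-point feedback for composite optimization with applications to distributed and federated learning. arXiv:2107.05951.
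2. G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
3. A. Beznosikov, E. Gorbunov, A. Gasnikov. Derivative-free method for composite optimization with applications to decentralized distributed optimization. arXiv:1911.10645.
4. R. Anderson, M. Spong. Bilateral control of teleoperators with time delay. *IEEE Trans. Automat. Control*, 1989.
5. T. Hatanaka, N. Chopra, T. Ishizaki, N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. arXiv:1609.04666.
6. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
7. N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
8. M. Obozov, D. Dvinskikh, A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
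9. T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. arXiv:2302.05371.
10. H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506.
11. A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
12. E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. Preprint, 2016.
13. S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
14. A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
15. F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*, 2020.
16. A. Sadiev et al. Decentralized personalized federated learning: lower bounds and optimal algorithm for all personalization modes. *EURO J. Comput. Optim.*, 2022.
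17. W. Wang, J. Wang, M. Kolar, N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830.
18. T. Kocák, R. Munos, B. Kveton, S. Agrawal, M. Valko. Spectral bandits. arXiv:2604.25272.
19. A. Green, S. Balakrishnan, R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.
20. E. Schnoor, M. Tiomoko, A. Jung. A large-dimensional analysis of least-squares federated learning via generalized total variation minimization. arXiv:2610.20075.
21. R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
22. J. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.
23. N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
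24. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

# Supplementary Material

## A. Basic Facts

**Fact A1.** For $t>0$ we have $P_t=t^{-1}\int_0^\infty e^{-\tau/t}e^{-\tau W}d\tau$. So $P_t$ is symmetric and doubly stochastic, and $P_t\le2P_{t'}$ entrywise for $t\le t'\le2t$. Since $I-P_t\preceq tW$,

$$\sum_{m,l}P_t(m,l)\|h_m-h_l\|^2=2\operatorname{tr}h^T(I-P_t)h\le2t\,\mathcal E(h).$$

**Fact A2.** For $X\in\mathcal X^M$ we have $g(X-X^*)\le\Psi(X)-\Psi^*$. Indeed, $\Psi-g(\cdot-X^*)$ is convex and has the same directional derivatives at $X^*$ as $\Psi$, so $X^*$ minimizes it.

**Fact A3.** For real $x$,

$$1+x+x^2\ge\tfrac34,\qquad(1+x+x^2)^{-1}\le1-x+x^2,\qquad\ln(1+x+x^2)\ge x-x^2.$$

The second follows from $(1+x+x^2)(1-x+x^2)=1+x^2+x^4$. The third follows from $e^x\le1+x+x^2$ when $x\le1$, and is trivial otherwise.

**Fact A4 (Bourgain [24]).** Every metric space with at most $M$ points has a map $h$ into a Euclidean space with $\operatorname{dist}(m,l)/(CJ)\le\|h_m-h_l\|\le\operatorname{dist}(m,l)$.

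## B. Auxiliary Results

**Lemma B1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be convex and $G_0$-Lipschitz, and let $Y\sim\mathcal N(0,I)$. Put $F=\mathbb E\phi(Y)$, $a=\mathbb E[\phi(Y)Y]$ and $H=\mathbb E[\phi(Y)(YY^T-I)]$. Then for all $y$, all $\|z\|\le R$ and all $L\ge1$,*

$$H=\mathbb E[\nabla\phi(Y)Y^T],\qquad0\preceq H\preceq G_0I,\tag{6}$$

$$\phi(y)\le F+\langle a,y\rangle+\tfrac{G_0}2\|y\|^2,\tag{7}$$

$$\phi(z)\ge F+\langle a,z\rangle+\frac{z^THz}{LR}-2\operatorname{tr}H-RG_0e^{-L^2/2}.\tag{8}$$

*Proof.* The function $\tilde\phi(y)=\mathbb E\phi(y+Y)$ is convex and is at least $\phi$. Gaussian integration by parts gives $\nabla\tilde\phi(0)=a=\mathbb E\nabla\phi(Y)$ and $\nabla^2\tilde\phi(0)=H$. It also gives $\nabla^2\tilde\phi(y)=\mathbb E[\nabla\phi(y+Y)Y^T]\preceq G_0I$. This proves (6) and (7).

Let $\mathcal D=\phi(0)-\phi(Y)+\langle\nabla\phi(Y),Y\rangle\ge0$. Then $\mathbb E\mathcal D=\phi(0)-F+\operatorname{tr}H\le\operatorname{tr}H$. By convexity,

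$$\phi(z)\ge\phi(0)-\mathcal D+\langle\nabla\phi(Y),z\rangle.$$

Write $z=\|z\|e$ with $\|e\|=1$, and let $\zeta$ be $\langle e,Y\rangle/L$ clipped to $[-1,1]$. Multiply the last inequality by $1+\zeta\ge0$ and take expectations. Since $\mathbb E\zeta=0$ and $\mathbb E[\zeta\mathcal D]\le\operatorname{tr}H$,

$$\phi(z)\ge F+\langle a,z\rangle-2\operatorname{tr}H+\|z\|\,\mathbb E[\zeta\langle\nabla\phi(Y),e\rangle].$$

The last expectation is at least $e^THe/L-G_0\,\mathbb E(|\langle e,Y\rangle|-L)_+\ge e^THe/L-G_0e^{-L^2/2}$. Finally, $\|z\|e^THe\ge z^THz/R$. $\square$

## C. Proof of Lemma 1

Each device will pick a meeting point from its PageRank vector. A difficulty is that few devices of comparable volume may pick the same point. We therefore pass thin flows on to devices of larger volume.

**Construction.** Write $p_m=P_{t_m}(m,\cdot)$ and $V_m=V_m(t_m)$. The *level* of $m$ is $i(m)=\lfloor\log_2V_m\rfloor\in\{0,\dots,J-1\}$. Remove the $V_m-1$ largest entries of $p_m$. The remaining entries are at most $1/V_m$ and have total mass above $1/2$. Normalizing them gives a probability vector $\pi_m$ with

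$$\pi_m\le2p_m,\qquad\pi_m\le2^{1-i(m)}.$$

Define loads $\alpha_m$ and flows $F_i(c)$ by induction on the level:

$$\alpha_m=1+\sum_{i:\ (i,m)\text{ is a relay}}F_i(m),\qquad F_i(c)=\sum_{m:\ i(m)=i}\alpha_m\pi_m(c).$$

Here a pair $(i,c)$ is a *relay* if $i<i(c)$ and $F_i(c)\le1/J$. Otherwise it is *terminal*. In particular, $\alpha_m\le2$.

Draw independent standard exponential variables $E_{i,c}$. The *parent* of $m$ is the device $c$ that minimizes $E_{i(m),c}/\pi_m(c)$. It has law $\pi_m$, and the minimum value is standard exponential.

Every device starts one token. A token at $m$ moves to the parent $c$ of $m$. It stops there if $(i(m),c)$ is terminal, and continues otherwise. Levels increase whenever it continues, so it stops eventually. The group $\mathcal C_{i,c}$ consists of the devices whose tokens stop through the pair $(i,c)$, and its anchor is $c$.

The number of tokens that leave $m$ depends only on the variables $E_{i,c}$ with $i<i(m)$. So it is independent of the parent of $m$. By induction its mean is $\alpha_m$, and $\mathbb E|\mathcal C_{i,c}|=F_i(c)$ for every terminal pair.

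**Proof of (3).** The triangle inequality along the token paths gives

$$\mathbb E\sum_m\|h_m-h_{c(m)}\|\le\sum_{m,c}\alpha_m\pi_m(c)\|h_m-h_c\|\le4\sum_{m,c}p_m(c)\|h_m-h_c\|.$$

Devices with $t_m=0$ contribute nothing to the last sum. Let $\bar t$ be the mean of the $t_m$. For integers $j\le J$, let $M_j$ be the number of devices with $2^{j-1}\bar t<t_m\le2^j\bar t$. By Cauchy–Schwarz and Fact A1, these devices contribute at most $2\sqrt{M_j2^j\bar t\,\mathcal E(h)}$.

The terms with $j\le0$ add up to at most $7\sqrt{M\bar t\,\mathcal E(h)}$. Since $\sum_jM_j2^j\le2M$, the terms with $1\le j\le J$ add up to at most $3\sqrt{JM\bar t\,\mathcal E(h)}$. This proves (3).

**Proof of (4).** With probability at least $1-1/M$, all $M$ minimum values are at most $2\ln M$. On this event, a non-empty $\mathcal C_{i,c}$ forces $E_{i,c}\le2^{2-i}\ln M$. Hence

$$\mathbb P(\mathcal C_{i,c}\ne\emptyset)\le1/M+2^{2-i}\ln M\le4J2^{-i}.$$

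By Cauchy–Schwarz, a terminal pair contributes at most

$$\min\big\{F_i(c),\ 2\kappa2^{-i/2}\sqrt{JF_i(c)}\big\}$$

to the left side of (4). Put $\kappa_i=\min\{1,\kappa2^{-i/2}\}$. There are two cases.

- If $F_i(c)>1/J$, the contribution is at most $2JF_i(c)\kappa_i$. Since $\alpha_m\le2$, these pairs give at most $4J\sum_m\kappa_{i(m)}$.
- Otherwise $i\ge i(c)$, and the contribution is at most $\min\{1/J,2\kappa2^{-i/2}\}$. For a fixed $c$, the sum over $i$ is at most $7\kappa_{i(c)}$.

Finally, $2^{-i(m)/2}\le\sqrt{2/V_m}$ and $\sqrt2(4J+7)\le16J$. $\square$

## D. Proof of Lemma 2

For $m\in\mathcal S$, write $p_m=P_t(m,\cdot)$ and $V_m=V_m(t)$. The $V_m$ largest entries of $p_m$ have mass at least $1/2$. So the entries that are at least $1/(4V_m)$ have mass at least $1/4$. They lie in at most $J+2\le3J$ ranges of the form $[\theta,2\theta)$. Hence there is $\theta_m\in[1/(4V),1]$ such that the set $\mathcal A_m=\{l:p_m(l)\ge\theta_m\}$ satisfies

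$$\frac1{24J\theta_m}\le|\mathcal A_m|\le\frac1{\theta_m}\le4V.$$

Let $\mathcal B_m=\{l:p_m(l)>\theta_m/2\}$. Since $P_t$ is doubly stochastic, $\sum_{m:\,l\in\mathcal B_m}\theta_m\le2$ for every $l$.

Select each $m\in\mathcal S$ independently with probability $\theta_m/4$. For a selected $m$, let $\mathcal I_m$ consist of the points of $\mathcal A_m$ that lie in no other selected $\mathcal B_{m'}$. Given that $m$ is selected, each point of $\mathcal A_m$ is kept with probability at least $1/2$. Put $U=\sum|\mathcal I_m|$ and $U'=\sum1/\theta_m$, both over the selected devices. Then

$$\mathbb EU\ge\frac{|\mathcal S|}{192J},\qquad\mathbb EU'=\frac{|\mathcal S|}4.$$

So some selection satisfies $U-U'/(96J)\ge|\mathcal S|/(384J)$. Fix it. Then $U\ge|\mathcal S|/(384J)$ and $U'\le96JU$.

Let $\chi^\circ_m$ be $2p_m/\theta_m-1$ clipped to $[0,1]$. It equals $1$ on $\mathcal A_m$ and $0$ outside $\mathcal B_m$. It is a non-decreasing $(2/\theta_m)$-Lipschitz function of $p_m$. Also $tWp_m=e_m-p_m$, where $e_m$ is a coordinate vector. Therefore

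$$\mathcal E(\chi_m^\circ)\le\frac2{\theta_m}\langle\chi_m^\circ,Wp_m\rangle=\frac2{\theta_mt}\langle\chi^\circ_m,e_m-p_m\rangle\le\frac2{\theta_mt}.$$

Put $\chi_m=(\chi_m^\circ-\max_{m'\ne m}\chi_{m'}^\circ)_+$, where the maximum is over selected devices and an empty maximum is $0$. These functions have disjoint supports, and $\chi_m=1$ on $\mathcal I_m$.

Along any edge at most two of them change. Each changes by at most twice the largest change among the $\chi^\circ_{m'}$. Thus

$$\mathcal E\Big(\sum_m\chi_m\omega_m^T\Big)\le16r^2\sum_m\mathcal E(\chi^\circ_m)\le\frac{32r^2U'}t\le\frac{3072Jr^2U}t.\qquad\square$$

## E. Proof of Lemma 3

We may assume $\varphi(0)=0$. There are at most $L$ copies. Let $\mathbb E_k$ denote expectation given steps $1,\dots,k-1$. Put $G_0=GD/\sqrt n$ and $\nu=1/(8LS)$. Note that $\gamma G_0\le\eta G_0\le1/4$.

**Step 1: moments.** After the resets, each copy has $\|A\|_F\le D/\sqrt n$. So $\phi(y)=\varphi(v+Ay)$ is $G_0$-Lipschitz, and $\hat F,\hat a,\hat H$ are unbiased for the quantities $F,a,H$ of Lemma B1.

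Since $\mathbb E\|AY\|^4\le3\|A\|_F^4$, the variable $2\sigma^2+G^2\|AY\|^2$ has $L^2$-norm at most $2\bar\sigma^2$. The variable $\|Y\|^2$ has $L^2$-norm at most $2n$. For a unit vector $e$,

$$\|(YY^T-I)e\|^2\le\langle e,Y\rangle^2\|Y\|^2+1,$$

and the right side has $L^2$-norm at most $\sqrt{3(n+4)(n+6)}+1\le12n$. Now (5) and Cauchy–Schwarz give

$$\mathbb E_k(\hat F-F)^2\le\frac{2n\bar\sigma^2}K,\qquad\mathbb E_k\|\hat a-a\|^2\le\frac{4n\bar\sigma^2}K,\qquad\mathbb E_k\hat H^2\preceq H^2+\frac{24n\bar\sigma^2}KI.\tag{9}$$

By (6), $\gamma^2H^2\preceq\gamma H/2$. The choice of $\eta$ gives $24\gamma^2n\bar\sigma^2/K\le24n^2/(SL^2R^2)\le\nu$. So $\gamma^2\mathbb E_k\hat H^2\preceq\gamma H/2+\nu I$. Fact A3 then yields $Z\succeq\frac34I$ and

$$\mathbb E_kZ\preceq(1+\nu)I+2\gamma H,\qquad\mathbb E_kZ^{-1}\preceq(1+\nu)I,\qquad\mathbb E_k\ln\det Z\ge\tfrac\gamma2\operatorname{tr}H-n\nu.\tag{10}$$

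By (6),

$$\operatorname{tr}(A^{-T}HA^{-1})=\mathbb E\langle\nabla\varphi(v+AY),A^{-T}Y\rangle\le G\|A^{-1}\|_F.$$

Together with (10) and Jensen's inequality, this gives

$$\mathbb E_k\|A^+\|_F^2\le(1+\nu)\|A\|_F^2,\qquad\mathbb E_k\|(A^+)^{-1}\|_F\le\sqrt{1+\nu}\,\big(\|A^{-1}\|_F+\gamma G\big).\tag{11}$$

**Step 2: comparing the output with one copy.** All quantities are now evaluated at $p=p_k$. For any copy put $y=A^{-1}(v^+-v)$. By (7), $Z\succeq\frac34I$ and $G_0\le1/(4\eta)$,

$$\varphi(v^+)+\langle p_k,v^+\rangle-\mu\le F-\hat F+\langle a-\hat a,y\rangle-\frac{\|y\|^2}{4\eta}\le F-\hat F+\eta\|\hat a-a\|^2.$$

We average this over the copies with weights $q_k$ and use the convexity of $\varphi$. For any copy $j$, the optimality of $q_k$ gives

$$\langle q_k,\mu\rangle+\frac{\|q_k-q_{k-1}\|^2}{2\eta}\le\mu_j+\frac{\|e_j-q_{k-1}\|^2-\|e_j-q_k\|^2}{2\eta}.$$

Viewing $F-\hat F$ as a vector indexed by the copies, we also have

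$$\langle q_k,F-\hat F\rangle\le\langle q_{k-1},F-\hat F\rangle+\frac\eta2\|F-\hat F\|^2+\frac{\|q_k-q_{k-1}\|^2}{2\eta}.$$

The first term on the right has mean zero. Hence, by (9), for any choice of copies $j_k$,

$$\mathbb E\big[\varphi(u_k)-\varphi(u)+\langle p_k,u_k-u\rangle\big]\le\mathbb E\,\Xi_k+\frac{5\eta Ln\bar\sigma^2}K,\tag{12}$$

where

$$\Xi_k:=\mu_{j_k}-\langle p_k,u\rangle-\varphi(u)+\frac{\|e_{j_k}-q_{k-1}\|^2-\|e_{j_k}-q_k\|^2}{2\eta}.$$

**Step 3: one step of a copy.** Put $z=A^{-1}(u-v)$ and $z^+=(A^+)^{-1}(u-v^+)$. Since $v^+$ minimizes a quadratic function over $\mathbb B$,

$$\mu-\langle p_k,u\rangle+\frac{\|z^+\|^2}{2\eta}\le\hat F+\langle\hat a,z\rangle+\frac{z^TZz}{2\eta}.$$

Suppose $\|z\|\le R$. We use (10), the identity $\gamma/\eta=1/(LR)$, inequality (8), and $e^{-L^2/2}\le e^{1/2-L}\le1/S$. This gives

$$\mathbb E_k\big[\mu-\langle p_k,u\rangle-\varphi(u)\big]\le\frac{\|z\|^2-\mathbb E_k\|z^+\|^2+\nu R^2}{2\eta}+2\operatorname{tr}H+\frac{RG_0}S.\tag{13}$$

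**Step 4: segments.** We choose $j_k$ by cutting the steps into consecutive segments. This is done only in the analysis. A segment that starts at step $k$ follows the largest copy $j$ such that $2^j$ divides $k-1$. This copy has just been reset. The segment ends as soon as one of the following happens:

- it has lasted $2^j$ steps;
- $\|z^+\|>R$, which we call an *escape*;
- $\|A^+\|_F>D/\sqrt n$, which we call an *overflow*.

Thus the copy is not reset inside the segment, and (13) applies at each of its steps.

Condition on the history before a segment, and let $A_*$ be its last matrix $A^+$. We iterate (11) for the stopped process and use $(1+\nu)^S\le e^{1/8}$. By Markov's inequality,

$$\mathbb P(\text{overflow})\le\frac{e^{1/8}n^2a_0^2}{D^2}\le\frac1{2L}.$$

Since $a_0\gamma G/\sqrt n\le1/4$, we also get

$$\mathbb E\,\frac{a_0\|A_*^{-1}\|_F}{\sqrt n}\le e^{1/16}(1+S/4)\le2S.$$

Summing over the segment and using the AM–GM and Jensen inequalities,

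$$\mathbb E\sum\ln\det Z=\mathbb E\ln\det(a_0^2A_*^{-T}A_*^{-1})\le2n\ln(2S)\le2nL.$$

Put $\Omega=R^2/(2\eta)$. By (10),

$$2\,\mathbb E\sum\operatorname{tr}H\le\frac4\gamma(2nL+nS\nu)\le\frac{12nL}\gamma\le\frac\Omega{8L}.$$

Three more terms are each at most $\Omega/(8L)$:

- the initial value $\|z\|^2/(2\eta)\le D^2/(2\eta a_0^2)$;
- the sum of the terms $\nu R^2/(2\eta)$;
- the telescoped $q$-terms of $\Xi_k$, which total at most $1/\eta$.

An escape makes the final value of $\|z^+\|^2/(2\eta)$ exceed $\Omega$. Summing (13) over the segment therefore gives

$$\mathbb E\sum_{k\in\text{segment}}\Big(\Xi_k-\frac{RG_0}S\Big)\le\Omega\Big(\frac1{2L}-\mathbb P(\text{escape})\Big).\tag{14}$$

**Step 5: counting segments.** Let $N_s$, $N_e$ and $N_o$ be the numbers of segments, escapes and overflows. After a segment with neither an escape nor an overflow, the next segment follows a strictly larger copy. Hence $N_s\le L(1+N_e+N_o)$. Since $\mathbb EN_o\le\mathbb EN_s/(2L)$, we obtain $\mathbb EN_s\le2L(1+\mathbb EN_e)$.

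Summing (14) over the segments gives $\mathbb E\sum_k\Xi_k\le\Omega+RG_0\le R^2/\eta$. By (12) and $p_k=\beta(u_k-b_k)$, the left side in the lemma is at most

$$\frac{R^2}{\eta S}+\frac{5\eta Ln\bar\sigma^2}K\le CL^6n^{3/2}\Big(\frac{GD}S+\frac{\bar\sigma}{\sqrt{SK}}\Big).\qquad\square$$

## F. Proof of Theorem 4

**Step 1: budget and rounds.** In one stage an active group makes at most $4LK_{\mathcal C}S_{\mathcal C}\le T|\mathcal C|/L$ calls, at uniformly random members. So the budget is $T$.

We hold one round per time $1/N_0$, so a message crosses $d$ edges in time at most $d/N_0$. The edge lines are therefore on time. For an active group, a block has length at least $2d_{\mathcal C}/N_0$. This has three consequences.

- The queries for step $k$ of `NS` can be sent at the start of block $k-1$, and the answers return by the start of block $k$.
- The waves due in block $k$ were emitted in block $k-2$, so they reach the anchor by the start of block $k$.
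- The waves emitted by the anchor reach the members in time.

The lines of an inactive group have delay $2$ and deliver nothing during the stage. Another $N_0$ rounds before time $0$ suffice to compute $WX$ and collect the first samples. The total is $2LN_0\le N$ rounds.

The samples of step $k$ are drawn after $b_1,\dots,b_{k-1}$ are fixed. The waves are bounded, because they arise from finitely many proximal steps and points of $\mathbb B$. So Lemma 3 applies to each active group.

**Step 2: an energy inequality.** Fix a stage, its starting point $X$ and its groups. Let $h=X^*-X$. Define reference values $y^*$ of the variables by

$$y_m^*=y^*_{e,m}=h_m,\qquad y'^*_m=u^*_{\mathcal C}=h_{c(m)}\quad(m\in\mathcal C).$$

They agree at the two ends of every line and have norm at most $D$.

For a device or edge element, optimality gives at each tick

$$\Phi(y)-\Phi(y^*)\le\sum_{\text{its ends}}\beta\langle b-y,y-y^*\rangle.$$

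For a group, the same holds on average over ticks, with an extra term $|\mathcal C|r_{\mathcal C}$ on the right. Here $r_{\mathcal C}$ is the average whose expectation Lemma 3 bounds, with $u=u^*_{\mathcal C}$. For an inactive group $u_{\mathcal C}=b=0$, so $r_{\mathcal C}\le GD$.

Attach an arbitrary vector $s_\ell$ to one end of each line $\ell$, and $-s_\ell$ to the other end. At an end with attached vector $s$,

$$\langle\beta(b-y)-s,\ y-y^*\rangle=\frac\beta4\Big\|b-y^*-\frac s\beta\Big\|^2-\frac\beta4\Big\|(2y-b)-y^*+\frac s\beta\Big\|^2.$$

The negative term cancels the positive term at the other end, time $\tau_\ell$ later. The only positive terms left are those before time $\tau_\ell$, where $b=0$.

Let $\delta_\ell$ be the difference between the averages $\bar y$ at the two ends of $\ell$. Averaging over ticks and using convexity, we get

$$\sum_{\text{elements}}[\Phi(\bar y)-\Phi(y^*)]-\sum_\ell\langle s_\ell,\delta_\ell\rangle\le\sum_\ell\frac{\tau_\ell}2\Big(\beta_\ell D^2+\frac{\|s_\ell\|^2}{\beta_\ell}\Big)+\sum_{\mathcal C}|\mathcal C|r_{\mathcal C}.$$

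This holds on every sample path and for all $s_\ell$. Taking $s_\ell=-\beta_\ell\delta_\ell/\tau_\ell$ gives

$$\sum_{\text{elements}}\Phi(\bar y)+\sum_\ell\frac{\beta_\ell}{2\tau_\ell}\|\delta_\ell\|^2\le\sum_{\text{elements}}\Phi(y^*)+\sum_\ell\frac{\tau_\ell\beta_\ell D^2}2+\sum_{\mathcal C}|\mathcal C|r_{\mathcal C}.\tag{15}$$

**Step 3: progress in one stage.** Let $X^+$ be the output of the stage. Put $\Gamma=\Psi(X)-\Psi^*$ and $\Gamma^+=\Psi(X^+)-\Psi^*$. We bound the parts of (15) in turn.

For an edge $e=\{m,l\}$ with lines $\ell,\ell'$, Cauchy–Schwarz gives

$$\frac{\lambda w_e}2\Big(\|\bar y_{e,m}-\bar y_{e,l}\|^2+64\|\delta_\ell\|^2+64\|\delta_{\ell'}\|^2\Big)\ge\frac{31}{32}\cdot\frac{\lambda w_e}2\|\bar y_m-\bar y_l\|^2.$$

For the line $\ell$ between $m$ and its group, $\frac{\beta_\ell}{2\tau_\ell}\|\delta_\ell\|^2\ge G\|\delta_\ell\|-GD/S_{\mathcal C}$. Lipschitz continuity gives

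$$f_m(x_m+\bar u_{\mathcal C})+G\|\delta_\ell\|+G\|\bar y_m-\bar y'_m\|\ge f_m(x^+_m).$$

Expanding the quadratic $g$ around $X$, we see that the left side of (15) is at least

$$M\Big[\Psi(X^+)-g(X)-\frac{g(X^+-X)}{32}\Big]-\sum_{\mathcal C}\frac{|\mathcal C|GD}{S_{\mathcal C}}.$$

On the right side, Lipschitz continuity and $\sum_ew_e\le M\lambda_{\max}/2$ give

$$\sum\Phi(y^*)\le M[\Psi^*-g(X)]+2G\sum_m\|h_m-h_{c(m)}\|,$$

$$\sum_\ell\frac{\tau_\ell\beta_\ell D^2}2\le\frac{32M\lambda\lambda_{\max}D^2}{N_0^2}+\sum_{\mathcal C}\frac{|\mathcal C|GD}{S_{\mathcal C}}.$$

By Fact A2, $g(X^+-X)\le2\Gamma^++2\Gamma$. Therefore

$$\frac{15}{16}\Gamma^+\le\frac\Gamma{16}+\frac{2G}M\sum_m\|h_m-h_{c(m)}\|+\frac{32\lambda\lambda_{\max}D^2}{N_0^2}+\frac1M\sum_{\mathcal C}|\mathcal C|\Big(r_{\mathcal C}+\frac{2GD}{S_{\mathcal C}}\Big).\tag{16}$$

**Step 4: expectations.** We condition on $X$. Write $\rho=\rho_\lambda(\bar s)$, and let $\bar t$ be the mean of the $t_m$, so that $G^2\bar t/\lambda\le2\rho$. The groups are independent of $h$, and $\mathcal E(h)\le2M\Gamma/\lambda$ by Fact A2. By (3), the second term on the right of (16) has mean at most

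$$80G\sqrt{2J\bar t\,\Gamma/\lambda}\le\Gamma/4+CJ\rho.$$

An active group has $S_{\mathcal C}K_{\mathcal C}\ge Q_{\mathcal C}/2$, $Q_{\mathcal C}\ge n^2$ and $1/S_{\mathcal C}\le2/Q_{\mathcal C}+4d_{\mathcal C}/N_0$. So, given the groups, Lemma 3 yields

$$\mathbb E\,r_{\mathcal C}+\frac{2GD}{S_{\mathcal C}}\le CL^6\Big(\min\Big\{GD,\frac{\bar s}{\sqrt{Q_{\mathcal C}}}\Big\}+\frac{n^{3/2}GD\,d_{\mathcal C}}{N_0}\Big).\tag{17}$$

For an inactive group, the left side is at most $3GD$ and the bracket is at least $GD/2$. So (17) holds for all groups.

Each group of Lemma 1 was split into at most $J+1$ parts. This multiplies the left side of (4) by at most $\sqrt{J+1}$. Taking $\kappa=\bar s/(GD\sqrt T)$ in (4), we get

$$\frac1M\,\mathbb E\sum_{\mathcal C}|\mathcal C|\min\Big\{GD,\frac{\bar s}{\sqrt{Q_{\mathcal C}}}\Big\}\le CL^{5/2}\rho.$$

Next, apply (3) to the embedding of Fact A4, taken on each connected component. Its energy is at most $\sum_ew_e\le M\lambda_{\max}/2$. Hence

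$$\frac1M\,\mathbb E\sum_{\mathcal C}|\mathcal C|d_{\mathcal C}\le\frac2M\,\mathbb E\sum_m\operatorname{dist}(m,c(m))\le CL^{3/2}\sqrt{\lambda_{\max}\bar t}.$$

Finally, $N_0\ge N/(4L)$ and

$$\frac{n^{3/2}GD\sqrt{\lambda_{\max}\bar t}}N\le\frac{G^2\bar t}\lambda+\frac{n^3\lambda\lambda_{\max}D^2}{N^2}.$$

Substituting these bounds in (16) gives

$$\mathbb E[\Gamma^+\mid X]\le\frac\Gamma3+CL^9\Big(\rho+\frac{n^3\lambda\lambda_{\max}D^2}{N^2}\Big).$$

The initial point has zero penalty, so its error is at most $GD$. After $L$ stages this contributes $3^{-L}GD\le GD/\sqrt{MT}\le\rho$. $\square$

## G. Proof of Theorem 5

We centre the ball $\mathcal X$ at the origin. Write $\rho=\rho_\lambda(n\sigma)$, and let $\rho_m$ be the $m$-th minimum in (2).

**Step 1: a scale.** Sort the $\rho_m$ in decreasing order. Since $\sum_{k\le M}1/k\le J$, for some $k$ the $k$-th value is at least $M\rho/(kJ)$. So there are $\varepsilon\in(0,GD]$ and a set $\mathcal S$ such that $\rho_m\ge\varepsilon$ on $\mathcal S$ and $\varepsilon|\mathcal S|\ge M\rho/J$.

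Take $t=\lambda\varepsilon/(2G^2)$. By (2),

$$V_m(t)\le V:=\frac{4n^2\sigma^2}{T\varepsilon^2}\qquad(m\in\mathcal S).$$

Apply Lemma 2, and define $r$ by

$$Gr=\frac{\min\{\varepsilon,\ M\rho/U\}}{2^{16}J}.$$

Then $r\le D/2$ and $GrU/M\ge\rho/(CJ^3)$.

**Step 2: the instances.** Draw $\omega_i$ independently and uniformly from $\{\pm r/\sqrt n\}^n$. Put

$$f_m(x)=G\big(\sqrt{\|x-\omega_i\|^2+r^2}-r\big)\quad(m\in\mathcal I_i),$$

and $f_m=0$ for all other devices. These losses are convex, non-negative and $G$-Lipschitz. The matrix $X^\circ=\sum_i\chi_i\omega_i^T$ is feasible and makes every loss zero. By Lemma 2,

$$\Psi^*\le g(X^\circ)\le\frac{3072JG^2r^2U}{M\varepsilon}\le\frac{GrU}{20M}.\tag{18}$$

**Step 3: Assouad's argument.** Fix $i$ and flip the sign of coordinate $j$ of $\omega_i$. This changes $\|x-\omega_i\|^2$ by $4|x_j|r/\sqrt n$ in absolute value. Before and after the flip, $\sqrt{\|x-\omega_i\|^2+r^2}\ge\|x\|/\sqrt2$. So at every $x$, the squared changes of $f_m(x)$, summed over $j$, are at most $8G^2r^2/n$.

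Only calls in $\mathcal I_i$ are affected, and their expected number is at most $4VT$. Let $\mathrm{KL}_j$ be the divergence between the laws of the whole run before and after flip $j$. The chain rule gives

$$\frac1n\sum_j\mathrm{KL}_j\le\frac{4VT}n\cdot\frac{8G^2r^2}{2n\sigma^2}=\frac{64G^2r^2}{\varepsilon^2}\le\frac12.$$

By Pinsker's inequality, the corresponding total variation distances are at most $1/2$ on average over $j$.

For $m\in\mathcal I_i$, let $\vartheta$ be the fraction of coordinates $j$ with $\hat x_{m,j}\,\omega_{i,j}\le0$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Hence $\mathbb E\vartheta\ge1/4$. Since $\|\hat x_m-\omega_i\|^2\ge\vartheta r^2$,

$$\mathbb Ef_m(\hat x_m)\ge Gr\,\mathbb E\big(\sqrt{1+\vartheta}-1\big)\ge(\sqrt2-1)\,Gr\,\mathbb E\vartheta\ge\frac{Gr}{10}.\tag{19}$$

By (18) and (19), the expected error, averaged over the $\omega_i$, is at least $GrU/(20M)\ge\rho/(CJ^3)$. So some instance has at least this error. $\square$

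## H. Proofs of Proposition 7, Corollary 8 and Table 2

*Proof of Proposition 7.* Let $\mathcal X$ be centred at the origin, let $M=2N+2$, and let $\omega$ be a uniform random sign. Put $f_m(x)=\omega G\langle e_1,x\rangle$ for $m\le N+1$ and $f_m=0$ otherwise. The solution has all rows equal to $-\omega De_1/2$.

Device $M$ is more than $N$ hops from every non-zero loss. So $\omega\hat x_{M,1}\ge0$ with probability at least $1/2$. On this event there are two cases. If $\omega\hat x_{m,1}\ge-D/4$ for all $m\le N+1$, the error is at least $GD/8$. Otherwise Cauchy–Schwarz along the chain gives $\mathcal E(\hat X)\ge D^2/(16M)$, and the error is at least $\lambda D^2/(32M^2)$. $\square$

*Proof of Corollary 8.* On a $\Delta$-similar instance, $\Psi^*\le\frac1M\sum_m\min_{\mathcal X}f_m+\lambda\Delta^2/2$. So the local excess loss is at most $\Psi(\hat X)-\Psi^*+\lambda\Delta^2/2$, and Theorem 4 gives the upper bound.

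For the lower bound, write $\rho_\lambda=\rho_\lambda(n\sigma)$. For $\lambda\le\lambda'$ we have $\rho_{\lambda'}\le\rho_\lambda\le(\lambda'/\lambda)\rho_{\lambda'}$, so $\rho_\lambda$ is continuous in $\lambda$. It is also bounded above and bounded away from zero. Hence some $\lambda$ satisfies $\lambda\Delta^2=\rho_\lambda$, and then $\psi(n\sigma)\le2\rho_\lambda$.

Take the instances of Appendix G for this $\lambda$. By (18) and the choice of $r$, we have $g(X^\circ)\le\rho_\lambda/2=\lambda\Delta^2/2$. So these instances are $\Delta$-similar. By (19), the expected local excess loss on one of them is at least $GrU/(10M)\ge\rho_\lambda/(CJ^3)$. $\square$

*Derivation of Table 2.* In the centralized case,

$$P_t=\frac1{1+t}I+\frac t{1+t}\cdot\frac{\mathbf 1\mathbf 1^T}M.$$

For $t\le1$ the diagonal entry is at least $1/2$, so $V_m(t)=1$. For $t\ge3$ a set of $V$ devices has mass at most $\frac14+\frac{3V}{4M}$, so $V_m(t)\ge M/3$. The choices $t=0$ and $t=3$ bound (2) from above. The cases $t\le1$ and $t>1$ bound it from below.

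For a grid or torus we use two standard estimates for the continuous-time random walk. Its mean squared displacement at time $\tau$ is $O(\tau)$, and the entries of $e^{-\tau W}$ are $O((1+\tau)^{-d/2}+1/M)$. By Fact A1 and the first estimate, a ball of radius $O(\sqrt t)$ carries half of $P_t(m,\cdot)$. The times $\tau<t/4$ have total weight below $1/4$ in Fact A1. So a set of mass $1/2$ receives at least $1/4$ from the times $\tau\ge t/4$, and the second estimate bounds its size from below. Thus $V_m(t)\asymp\min\{M,(1+t)^{d/2}\}$. Minimizing over $t$ in (2) gives the entry in the table. $\square$
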